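# Modulo Counting beyond Two Variables: A Dichotomy for First-Order Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted first-order model counting (WFOMC) sums the weights of the models of a sentence over a domain of size $n$. Sun et al. recently showed that this takes time polynomial in $n$ for $\mathbf C^2_{\rm mod}$, the two-variable fragment with counting and modulo counting quantifiers. We ask what happens when an added axiom may use more variables but only counts modulo constants, as in "the number of triangles is even".

Let $\Theta$ be any sentence over unary and binary predicates whose quantifiers are all modulo counting quantifiers. We prove a dichotomy. If $\Theta$ is invariant under $\mathbf C^2$-equivalence, then on finite structures it is equivalent to a two-variable sentence, and adding it to $\mathbf C^2_{\rm mod}$ preserves tractability. Otherwise, unweighted model counting is $\#\mathsf P_1$-complete for some $\mathbf C^2_{\rm mod}$ sentence conjoined with eight copies of $\Theta$ on different predicates.

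For a congruence on connected subgraph counts, a finite computation decides which case holds. The answer can depend on the modulus: prescribing the number of three-edge paths modulo $k$ preserves tractability for $k=3$ and gives hardness for every other $k\ge2$. For these paths, and for every connected regular graph of degree at least two, one copy of the congruence suffices for hardness.

## 1 Introduction

In *weighted first-order model counting* (WFOMC), each predicate has one weight for its true ground atoms and one for its false ones. The weight of a model is the product over its atoms, and the task is to sum these weights over all models of a sentence on $n$ elements. Inference in Markov logic networks and many problems of labelled enumeration take this form. A fragment of logic is *domain-liftable* if, for every fixed sentence and fixed weights, the sum can be computed in time polynomial in $n$.

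The two-variable fragment $\mathbf{FO}^2$ is domain-liftable [21], and so is its extension $\mathbf C^2$ by counting quantifiers [12]. Sun, Klipfel, Kuželka, Wang and Chang [17] added the quantifiers $\exists^{=r,k}$, which say that the number of witnesses is $r$ modulo $k$. They proved that the resulting fragment $\mathbf C^2_{\rm mod}$ is still liftable. With three variables and ordinary quantifiers, model counting becomes $\#\mathsf P_1$-hard [2].

This leaves a natural question. *Which axioms with more than two variables can be added to $\mathbf C^2_{\rm mod}$ if they use only modulo counting quantifiers?* We call such axioms *modular sentences*.

Some of them can be added. The number of three-edge paths in a graph with $t$ triangles is

$$\sum_{uv\in E}(\deg u-1)(\deg v-1)-3t .$$

Modulo 3 the triangles disappear, and the remaining sum can be evaluated with two variables. Modulo 2 they do not disappear. Three disjoint triangles and a 9-cycle agree on all $\mathbf C^2_{\rm mod}$ sentences, yet they contain 0 and 9 such paths.

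Undefinability with two variables does not by itself imply hardness, as the liftable linear order axiom shows [19]. Moreover, the usual hardness proofs forbid local violations of a grid structure, and a modular sentence cannot forbid anything locally. If it is satisfiable, then every structure occurs as a union of components of one of its models (Lemma 1).

We nevertheless show that every modular sentence that cannot be rewritten with two variables leads to hardness. We express the sentence through an additive invariant and split this invariant into a *tree part*, which two variables can define, and a *defect*, which counts small subgraphs with cycles. Cancellation between models then turns a relevant defect into a test that certain cycles close. Such tests force a grid.

Our contributions are the following.

- We classify all modular sentences over unary and binary predicates, with no restriction on variables, nesting or moduli. Each is either equivalent to a two-variable modular sentence, or eight copies of it make unweighted model counting for $\mathbf C^2_{\rm mod}$ $\#\mathsf P_1$-complete. The dividing line is invariance under $\mathbf C^2$-equivalence (Theorem 1).
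- For satisfiable congruences on connected subgraph counts, we turn the criterion into an explicit finite test (Corollary 1).
- We reduce eight copies to one when the defect of such a congruence involves only cycles, or when a graph of largest order in the defect has minimum degree at least three (Theorem 2). This covers the counts of all cycles and of all cliques on at least three vertices, for every modulus $k\ge2$.

Section 2 discusses earlier work, and Section 3 fixes notation and states two standard tools. Section 4 proves the dichotomy. Section 5 treats subgraph counts, and Section 6 concludes. The two tools are proved in the appendices.

## 2 Related Work

**The boundary of domain-liftability.** Beame et al. [2] proved hardness for three variables, and Kuusisto and Lutz [11] classified the quantifier prefix classes. One linear order axiom preserves liftability, while two do not [10, 19]. Kuželka [13] proved hardness for two variables with a unary function symbol. The reductions of Kuang et al. [10] need weights, and they ask for a two-variable fragment with axioms whose unweighted counting is hard. Our theorems give such fragments over $\mathbf C^2_{\rm mod}$. The algorithm behind our tractable case is that of Sun et al. [17].

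**Modulo counting and subgraph counts.** Composition and locality for modulo counting go back to Courcelle [3] and Nurmonen [16]. Kolaitis and Kopparty [9] analyse parity quantifiers on random graphs through subgraph counts. Their work also uses the gluing identity that we need in Section 5. Changes of basis between counts of small graphs are a standard tool [4].

**Invariance under colour refinement.** Homomorphism counts from trees characterize $\mathbf C^2$-equivalence [5]. Lichter, Pago and Seppelt [14] proved an analogue modulo a prime. Arvind et al. [1] showed that, up to isolated vertices, the only graphs whose exact subgraph counts are $\mathbf C^2$-invariant are stars and $2K_2$. Like them, we use covers to refute invariance. Corollary 1 shows that further graphs become invariant modulo $k$.

With ordinary quantifiers, invariance does not imply two-variable definability, and linear orders are a counterexample [7]. We know of no earlier classification of modular sentences, either by two-variable definability or by the complexity of model counting.

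## 3 Background

### 3.1 Logic and Model Counting

All structures are finite, possibly empty, and all predicates are unary or binary. Equality is allowed. A formula is *modular* if every quantifier in it has the form $\exists^{=r,k}$. By nesting these quantifiers, a modular formula can count tuples modulo any fixed number. A *copy* of a sentence is obtained by renaming its predicates.

We write $\mathcal M_{\Gamma,n}$ for the set of models of $\Gamma$ on $\{1,\dots,n\}$, and $\mathsf{FOMC}(\Gamma,n)$ for their number. We use the theorem that $\mathbf C^2_{\rm mod}$ is domain-liftable [17, Theorem 2]. Equality causes no difficulty there, since it is the only reflexive relation with $\forall x\exists^{=1}y\,Eq(x,y)$.

The class $\#\mathsf P_1$ consists of the $\#\mathsf P$ functions with unary input [20]. It contains $\mathsf{FOMC}(\Gamma,\cdot)$ for every sentence considered here. Hardness refers to polynomial-time Turing reductions.

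Two structures are *$\mathbf C^2$-equivalent* if they satisfy the same $\mathbf C^2$ sentences. For graphs, this means that colour refinement does not distinguish them [8]. Equivalent structures have the same size, so they also agree on $\mathbf C^2_{\rm mod}$. A sentence is *$\mathbf C^2$-invariant* if it never separates two equivalent structures.

**Remark 1 (Packing).** Let $\Psi_0,\dots,\Psi_t$ be mutually exclusive sentences over a vocabulary with fewer than $b$ predicates, and let $\Lambda$ be any condition on that vocabulary. Add $tb$ fresh binary predicates. Let $\Psi^*$ say that, for some $i$, $\Psi_i$ holds and all fresh predicates after the first $ib$ are empty. For $n\ge1$, the model counts of the $\Psi_i\wedge\Lambda$ are then the digits, in base $2^{bn^2}$, of the model count of $\Psi^*\wedge\Lambda$.

When we describe a sentence in words, auxiliary predicates are false outside the sets on which they are introduced.

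### 3.2 Structures as Labelled Graphs

We label each element by its *1-type*, the literals involving that element alone. We label each pair of distinct elements by its *2-table*, the literals involving both. A pair is an *edge* if its 2-table contains a positive literal. The structure with one element and no true atom is denoted by $\bullet$.

A *subgraph* retains some vertices and some edges between them, with their labels. We write $\operatorname{sub}(H,G)$ for the number of subgraphs of $G$ isomorphic to $H$. The number of embeddings is $\operatorname{emb}(H,G)=|\operatorname{Aut}H|\operatorname{sub}(H,G)$. An *immersion* is a label-preserving homomorphism of these graphs that is injective on every neighbourhood, and $\operatorname{imm}(H,G)$ counts immersions.

An *$m$-fold cover* of $H$ replaces each vertex by a *fibre* of $m$ vertices, and each edge by a perfect matching between the two fibres, keeping all labels. It is *trivial* if it consists of $m$ disjoint copies of $H$. Any two $m$-fold covers of $H$ are $\mathbf C^2$-equivalent, and they remain so after the same structure is added disjointly to both. Indeed, by induction on formulas, the truth of a $\mathbf C^2$ formula at a vertex depends only on its fibre.

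Everything below also holds when structures are restricted to simple graphs. Each copy of an axiom is then understood to say that its predicate is symmetric and irreflexive.

### 3.3 Two Standard Tools

The *$\rho$-census* of $G$ records, for each isomorphism type of rooted ball of radius $\rho$, how many vertices have a ball of that type. A rooted tree is a structure whose root is marked by a fresh unary predicate.

**Lemma 1.** *Fix a vocabulary and integers $q$ and $K\ge2$. Let $[G]$ be the class of structures that agree with $G$ on all modular sentences of quantifier depth at most $q$ with moduli dividing $K$.*

*(a) There are finitely many classes, and each is defined by a modular sentence.*

*(b) For some $\rho\ge1$, the class $[G]$ is determined by the $\rho$-census of $G$ modulo $K$.*

*(c) Under disjoint union, the classes form an abelian group of exponent dividing $K$.*

*(d) The class of a rooted tree is determined by the label of its root and the numbers, modulo $K$, of children with each edge label and each class of subtree.*

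An *$N$-board* is a set with two permutations $\alpha,\beta$ and a colouring $\kappa$ by $\mathbb Z_N^2$ such that

$$\kappa(\alpha v)=\kappa(v)+(1,0),\qquad \kappa(\beta v)=\kappa(v)+(0,1).$$

Its colour classes all have the same size. The board is *flat* if $\alpha\beta=\beta\alpha$.

**Lemma 2.** *For every $N\ge2$ there is a $\mathbf C^2$ sentence $B_N$, whose models are $N$-boards with additional predicates, such that the number $\operatorname{flat}_N(n)$ of its flat models of size $n$ is $\#\mathsf P_1$-hard to compute.*

## 4 A Dichotomy for Modular Sentences

Fix a modular sentence $\Theta$.

### 4.1 Normal Form

**Definition 1.** A *modular parameter* is a map $F$ from structures to a finite abelian group such that $F(G\sqcup G')=F(G)+F(G')$ and each condition $F(G)=a$ is defined by a modular sentence.

A *normal form* of $\Theta$ consists of an integer $K\ge2$, a modular parameter $F$ onto a group $A$, and sets $S_j\subseteq A$ for $j\in\mathbb Z_K$. We require $KA=0$, $F(\bullet)=0$, and

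$$G\models\Theta\iff F(G)\in S_{|G|\bmod K}.\tag{1}$$

A normal form always exists. Apply Lemma 1 with the depth of $\Theta$ and a common multiple $K$ of its moduli, and put $F(G)=[G]-|G|\cdot[\bullet]$. The image $A$ is a submonoid of a finite group, hence a group. We fix any normal form.

**Lemma 3.** *Every modular parameter has a unique expansion*

$$F(G)=\sum_{H\text{ connected}}c(H)\operatorname{sub}(H,G).$$

*For some $L\ge2$, we have $c(H)=0$ whenever the diameter of $H$ exceeds $L$.*

*Proof.* For connected $G$, the equation determines $c(G)$ from the coefficients of its proper connected subgraphs. Additivity extends the equation to all $G$. If $H$ is connected and has an edge, inclusion–exclusion gives

$$c(H)=\sum_{X\subseteq E(H)}(-1)^{|X|}F(H-X).$$

By Lemma 1(b), $F$ is determined by the $\rho$-census for some $\rho\ge1$. Put $L=2\rho$. Suppose that $u,v$ have distance greater than $L$ in $H$, and take edges $e\ni u$ and $e'\ni v$. No ball of radius $\rho$ contains both $u$ and $v$. Hence, for $X\subseteq E(H)\setminus\{e,e'\}$, the structures

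$$(H-X)\sqcup(H-X-e-e')\quad\text{and}\quad(H-X-e)\sqcup(H-X-e')$$

have the same census. The terms of the alternating sum therefore cancel in groups of four. ∎

### 4.2 Tree Part and Defect

Let $U_i(v)$ be the rooted tree of non-backtracking walks of length at most $i$ from $v$, with labels inherited from $G$. For an edge $uv$, let $U_i(u,v)$ be the subtree of $U_i(v)$ formed by the walks that do not start with a step to $u$. Let $U_L(uv)$ consist of $U_{L-1}(v,u)$ and $U_{L-1}(u,v)$, with their roots joined by an edge labelled like $uv$.

**Definition 2.** The *tree part* of $F$ is

$$F^\circ(G)=\sum_{v\in V(G)}F(U_L(v))-\sum_{uv\in E(G)}F(U_L(uv)),$$

and the *defect* is $D=F-F^\circ$.

The vertex-minus-edge form is borrowed from the Bethe approximation in statistical physics.

**Lemma 4.** *(a) We have*

$$F^\circ(G)=\sum_{T\text{ a tree}}c(T)\,\frac{\operatorname{imm}(T,G)}{|\operatorname{Aut}T|},$$

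*and the fractions are integers.*

*(b) Each condition $F^\circ(G)=a$ is defined by a two-variable modular sentence.*

*Proof.* (a) Let $T$ have diameter at most $L$, and fix an immersion $\varphi:T\to G$. Lift it to an embedding $\tilde\varphi$ into the universal covering tree of the relevant component of $G$. Let $Z$ be the set of vertices of this tree that lie within distance $L$ of every vertex of $\tilde\varphi(T)$.

An embedding of $T$ into $U_L(v)$ that projects to $\varphi$ determines a unique lift of $U_L(v)$ extending $\tilde\varphi$. Taking the image of the root gives a bijection between these embeddings, over all $v$, and $Z$. In the same way, the embeddings into the trees $U_L(uv)$ that project to $\varphi$ correspond to the edges inside $Z$.

The set $Z$ is a nonempty intersection of balls in a locally finite tree. It is therefore a finite subtree, with one more vertex than edges. Summing over $\varphi$ gives

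$$\sum_v\operatorname{emb}(T,U_L(v))-\sum_{uv}\operatorname{emb}(T,U_L(uv))=\operatorname{imm}(T,G).$$

Divide by $|\operatorname{Aut}T|$ and apply Lemma 3. The displayed identity holds for every sufficiently large $L$, which proves integrality for all trees.

(b) Choose the parameters of Lemma 1 so that the class of a rooted tree determines its value under $F$. By induction on $i$, we construct two-variable modular formulas in $x,y$ that give the class of $U_i(x,y)$ for an edge $xy$.

For $i=0$ the class is determined by the label of $y$. The children of the root of $U_{i+1}(x,y)$ are the neighbours $z\ne x$ of $y$, with subtrees $U_i(y,z)$. We count *all* neighbours of $y$ modulo $K$, by edge label and subtree class, reusing the variable $x$ for $z$. Outside the scope of these quantifiers, we subtract the contribution of the actual $x$, which the formulas for $U_i(y,x)$ determine. Lemma 1(d) then gives the class.

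The same computation gives the classes of $U_L(x)$ and of $U_L(xy)$ rooted at $x$. It remains to count the vertices with each value of $F(U_L(x))$ modulo $|A|$, and the ordered edges with each value of $F(U_L(xy))$ modulo $2|A|$. ∎

Thus $D$ is a modular parameter. Let $d(H)$ be its coefficients from Lemma 3. An immersion of a tree into a forest is an embedding, so $D$ vanishes on forests and $d(T)=0$ for every tree $T$.

For a character $\chi$ of $A$, put $\widehat S_j(\chi)=\sum_{a\in S_j}\overline{\chi(a)}$. We call $\chi$ *active* if $\widehat S_j(\chi)\neq0$ for some $j$. A *pattern* of $\chi$ is a connected $H$ with $\chi(d(H))\ne1$. Every pattern contains a cycle, and the diameters of the patterns are bounded.

**Lemma 5.** *If no active character has a pattern, then $\Theta$ is equivalent to a two-variable modular sentence.*

*Proof.* The indicator function of $S_j$ is a linear combination of active characters. Each of these satisfies $\chi(F(G))=\chi(F^\circ(G))$ for all $G$. We may therefore replace $F$ by $F^\circ$ in (1) and apply Lemma 4(b). ∎

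### 4.3 From Axioms to Weights

A *definable weight* is a function on structures that takes finitely many values in a cyclotomic field, each on a class defined in $\mathbf C^2_{\rm mod}$. Examples are $\chi(F^\circ(G))$ and $\zeta^{|P|}$, where $\zeta$ is a root of unity and $P$ is unary.

**Lemma 6.** *Let $\chi$ be active and let $W$ be a definable weight. Let $\Psi$ be a $\mathbf C^2_{\rm mod}$ sentence whose vocabulary contains $s$ disjoint copies of the vocabulary of $\Theta$. Write $\mu_i$ for the reduct of $\mu$ to the $i$-th copy, and $\Theta_i$ for the corresponding copy of $\Theta$. Then there is a $\mathbf C^2_{\rm mod}$ sentence $\Psi^*$ such that, for positive multiples $n$ of $K$, the sum*

$$Z(n)=\sum_{\mu\in\mathcal M_{\Psi,n}}W(\mu)\prod_{i=1}^s\chi(D(\mu_i))$$

*is computable in polynomial time from $\mathsf{FOMC}(\Psi^*\wedge\Theta_1\wedge\dots\wedge\Theta_s,\cdot)$.*

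*Proof.* Fix $j$ with $\widehat S_j(\chi)\ne0$. For each $a\in A$, choose a structure $X_a$ with $F(X_a)=a$. By adding copies of $\bullet$, give all these structures the same size $w\equiv j\pmod K$. If $K$ divides $|G|$, then (1) gives

$$\sum_{a\in A}\overline{\chi(a)}\;\mathbf 1\{G\sqcup X_a\models\Theta\}=\widehat S_j(\chi)\,\chi(F(G)).\tag{2}$$

By Lemma 4(b), $W'(\mu)=W(\mu)\prod_i\overline{\chi(F^\circ(\mu_i))}$ is a definable weight. For $\mathbf a\in A^s$ and each value $\lambda$ of $W'$, let $\Psi_{\mathbf a,\lambda}$ say the following.

- Fresh singleton predicates name $w$ distinct elements.
- On these elements, the $i$-th copy of the vocabulary forms $X_{a_i}$. No other atom involving a named element is true.
- The remaining elements form a model $\mu$ of $\Psi$ with $W'(\mu)=\lambda$.

This is a $\mathbf C^2_{\rm mod}$ sentence, by relativization. Applying (2) once for each $i$, we obtain

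$$\sum_{\mathbf a,\lambda}\lambda\prod_i\overline{\chi(a_i)}\cdot\mathsf{FOMC}\Big(\Psi_{\mathbf a,\lambda}\wedge\bigwedge_i\Theta_i,\;n+w\Big)=\frac{(n+w)!}{n!}\,\widehat S_j(\chi)^s\,Z(n).$$

The sentences $\Psi_{\mathbf a,\lambda}$ are mutually exclusive, so Remark 1 packs them into one. ∎

### 4.4 Minimal Patterns

A character may have infinitely many patterns, and their contributions may cancel. We isolate one of them by using the immersion order on graphs [6, 15].

**Lemma 7.** *If $\chi$ has a pattern, then it has a pattern $H$ with the following property. For every immersion $\varphi:Y\to H$,*

$$\chi(D(Y))=\omega^{t},$$

*where $\omega=\chi(d(H))\ne1$ and $t$ is the number of components of $Y$ that $\varphi$ maps isomorphically onto $H$.*

*Proof.* We first recall Nešetřil's observation [15] that an immersion of a finite connected graph into itself is an automorphism. Some power $\psi$ of the immersion is idempotent, so it has a fixed vertex. If $v$ is fixed and $u$ is a neighbour of $v$, then $u$ and $\psi(u)$ are neighbours of $v$ with the same image. Hence $u$ is fixed too, and $\psi$ is the identity.

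Take any pattern $H_0$. The patterns that immerse into $H_0$ have bounded degree and bounded diameter, so there are finitely many. Choose $H$ minimal among them in the preorder "immerses into".

Let $J\subseteq Y$ be a pattern. Then $\varphi$ immerses $J$ into $H$, and by minimality $H$ immerses into $J$. Both composites are automorphisms, so $\varphi$ maps $J$ isomorphically onto $H$. The degree of a vertex in $Y$ is at most the degree of its image, so $J$ is a whole component of $Y$. The expansion of $D$ now gives the claim. ∎

### 4.5 The Dichotomy

**Theorem 1.** *Let $\Theta$ be a modular sentence over unary and binary predicates.*

1. *If $\Theta$ is $\mathbf C^2$-invariant, then on finite structures it is equivalent to a two-variable modular sentence. Hence conjunctions of a $\mathbf C^2_{\rm mod}$ sentence with any number of copies of $\Theta$ are domain-liftable.*
2. *Otherwise, there are a $\mathbf C^2_{\rm mod}$ sentence $\Psi^*$ and copies $\Theta_1,\dots,\Theta_8$ of $\Theta$ such that $\mathsf{FOMC}(\Psi^*\wedge\Theta_1\wedge\dots\wedge\Theta_8,n)$ is $\#\mathsf P_1$-complete.*

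*Proof.* If no active character has a pattern, Lemma 5 gives an equivalent two-variable modular sentence. Then $\Theta$ is invariant, and liftability follows from [17].

Now suppose that an active character $\chi$ has a pattern. It suffices to show that $\Theta$ is not invariant and that the conclusion of part 2 holds. Take $H$ and $\omega$ from Lemma 7. Let $H$ have $h$ vertices, and let $c_0c_1\cdots c_{\ell-1}$ be a cycle in it.

*Non-invariance.* Let $Y$ be the trivial $(K+1)$-fold cover of $H$. Obtain a connected cover $Y'$ by cyclically shifting the matching over $c_0c_1$. Lemma 7 gives

$$\chi(D(Y))=\omega^{K+1}=\omega,\qquad\chi(D(Y'))=1 .$$

The two covers are $\mathbf C^2$-equivalent, so they have the same tree part. Thus $\chi(F(Y))\ne\chi(F(Y'))$. Pad both with copies of $\bullet$ to a common size divisible by $K$. By (2), $\Theta$ separates $Y\sqcup X_a$ from $Y'\sqcup X_a$ for some $a$, although these structures are $\mathbf C^2$-equivalent.

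*The hard sentence.* Put $N=2K$. The sentence $\Psi$ says that part of the domain carries a model of $B_N$. Reducing colours modulo 2 splits this board into four classes of a common size $m$, which is divisible by $K$.

For each of the four classes $V_0$, put $V_1=\alpha V_0$, $V_1'=\beta V_0$ and $V_2=\beta V_1=\alpha V_1'$. The sentence introduces new sets $V_3,\dots,V_{\ell-1}$ and a *return path* of arbitrary bijections

$$V_2\to V_3\to\dots\to V_{\ell-1}\to V_0 .$$

For $\ell=3$ this is a single bijection. The sentence then defines two $m$-fold covers of $H$.

- The first has the fibres $V_0,V_1,V_2,\dots,V_{\ell-1}$ over the cycle. They are matched by $\alpha$, then $\beta$, then the return path.
- The second has the fibres $V_0,V_1',V_2,\dots,V_{\ell-1}$. They are matched by $\beta$, then $\alpha$, then the same return path.

Over the remaining vertices and edges of $H$, each cover has its own new sets and its own arbitrary bijections. In total there are eight covers and $\nu=4(\ell-3)+8(h-\ell)$ new sets. The board and the new sets partition the domain.

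Each cover also has a unary *switch* predicate that selects an arbitrary subset of its fibre $V_0$. The reduct $\mu_i$ is defined to be the $i$-th cover, with the edge over $c_0c_1$ deleted at each selected vertex. All elements outside this cover are copies of $\bullet$ in $\mu_i$. These conditions are expressible in $\mathbf C^2$. Let $W$ be $-1$ raised to the total number of selections.

*Evaluation.* Fix everything except the switches. The sum over the switches factors over the components of the eight covers. Consider one component $Y_0$ and a set $X$ of deleted edges in it.

A component of $Y_0-X$ that maps isomorphically onto $H$ has full degree at every vertex. Such a component exists only if $X=\emptyset$ and $Y_0$ is itself a copy of $H$. Also $\sum_X(-1)^{|X|}=0$, since $Y_0$ has at least one switch. By Lemma 7,

$$\sum_X(-1)^{|X|}\chi(D(Y_0-X))=\begin{cases}\omega-1&\text{if }Y_0\text{ is a copy of }H,\\0&\text{otherwise.}\end{cases}$$

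So the switches contribute $(\omega-1)^{8m}$ if all eight covers are trivial, and 0 otherwise.

If both covers built for $V_0$ are trivial, then $\alpha\beta$ and $\beta\alpha$ agree on $V_0$, because both invert the return path. Hence only flat boards contribute.

Conversely, let the board be flat. Extend the path $c_0\cdots c_{\ell-1}$ to a spanning tree of $H$. The $\nu$ new bijections over tree edges can be chosen freely. Triviality determines the others, and flatness makes the two requirements on the last bijection of each return path agree. Counting also the partitions of the domain, we obtain

$$Z\big((\nu+4)m\big)=\frac{((\nu+4)m)!}{(4m)!}\,(\omega-1)^{8m}\operatorname{flat}_N(4m).$$

Lemmas 2 and 6 complete the proof. ∎

## 5 Subgraph Counts Modulo $k$

In this section, structures are simple graphs and $k\ge2$. A *subgraph congruence* is a condition

$$F(G)=\sum_Hc(H)\operatorname{sub}(H,G)\equiv r\pmod k,\tag{3}$$

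with integer coefficients, where $H$ ranges over finitely many connected graphs with at least one edge. It is a modular sentence, because $\operatorname{sub}(H,G)$ modulo $k$ is determined by the tuple count $\operatorname{emb}(H,G)$ modulo $k|\operatorname{Aut}H|$.

### 5.1 An Explicit Criterion

For a tree $T$, let $a(T,H)$ be the number of immersions $T\to H$ that reach every vertex and edge of $H$, divided by $|\operatorname{Aut}T|$. Grouping immersions by their image gives

$$\frac{\operatorname{imm}(T,G)}{|\operatorname{Aut}T|}=\sum_Ha(T,H)\operatorname{sub}(H,G).$$

By Lemma 4(a) and induction on $H$, the numbers $a(T,H)$ are integers. The same lemma shows that, for connected $H$ with a cycle,

$$d(H)\equiv c(H)-\sum_{T\text{ a tree}}c(T)\,a(T,H)\pmod k.\tag{4}$$

Only graphs with no more vertices than the largest graph in (3) can have $d(H)\ne0$.

**Corollary 1.** *A satisfiable subgraph congruence falls under part 1 of Theorem 1 if all the numbers (4) vanish modulo $k$, and under part 2 otherwise.*

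*Proof.* Take the normal form with $K=k$, with $A\le\mathbb Z_k$ the image of $F$, and with $S_j=\{r\}$. Every character is active. The patterns of $\chi(a)=e^{2\pi ia/k}$ are exactly the graphs with $d(H)\ne0$. The proof of Theorem 1 now gives both cases. ∎

**Example 1.** The table lists some defects and the moduli for which they vanish.

| Quantity counted | Defect | Liftable moduli |
|---|---|---|
| Copies of a star | $0$ | all |
| Paths with three edges | $-3\operatorname{sub}(K_3,\cdot)$ | $3$ |
| Induced paths with two edges | $-3\operatorname{sub}(K_3,\cdot)$ | $3$ |
| Copies of $K_{1,s}$, $s\ge3$, with one edge subdivided | $-2\operatorname{sub}(K_{1,s}+e,\cdot)$ | $2$ |
| Paths of a fixed length at least four | $d(C_3)=-3$, $d(C_4)=-4$, … | none |
| Copies of a connected $H$ with a cycle | $\operatorname{sub}(H,\cdot)$ | none |

Here $K_{1,s}+e$ is a star with two leaves joined. For the rows on paths, note that a path with at least $j$ edges has $2j$ immersions onto $C_j$. Induced two-edge paths are counted by $\operatorname{sub}(K_{1,2},\cdot)-3\operatorname{sub}(K_3,\cdot)$. For the subdivided star, an immersion can only identify the far leaf with another leaf. The subdividing vertex then maps to either non-central vertex of the resulting triangle, which gives the factor 2.

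### 5.2 Hardness from a Single Copy

With only one copy of the axiom, all tests must take place in the same graph, and patterns can straddle several of them. The next lemma provides a gadget that cancels the unwanted patterns modulo $k$.

A *marked graph* is a graph in which each vertex carries a subset of a fixed finite set of marks. Its subgraphs may drop marks as well as vertices and edges.

**Lemma 8.** *Let $R_0$ be a connected marked graph with $p$ vertices. There is a marked graph $R$ such that*

$$\operatorname{sub}(R',R)\equiv\mathbf 1\{R'\cong R_0\}\pmod k$$

*for every nonempty marked graph $R'$ with at most $p$ vertices.*

*Proof.* The matrix of subgraph counts among connected marked graphs with at most $p$ vertices is unitriangular. Some disjoint union $R$ of such graphs therefore satisfies the congruence for all connected $R'$, even modulo $k\,p!$.

For disconnected graphs we use the gluing identity

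$$\operatorname{emb}(R_1\sqcup R_2,R)=\operatorname{emb}(R_1,R)\operatorname{emb}(R_2,R)-\sum_{R''}\operatorname{emb}(R'',R).\tag{5}$$

The sum runs over the graphs obtained by identifying vertices along a nonempty partial matching between $R_1$ and $R_2$. By induction on the number of vertices, $k\,p!$ divides $\operatorname{emb}(R',R)$ whenever $R'$ has fewer than $p$ vertices, or has $p$ vertices and is disconnected. Finally, $|\operatorname{Aut}R'|$ divides $p!$. ∎

**Theorem 2.** *Let $\Theta$ be a satisfiable subgraph congruence with nonzero defect, and call $H$ a pattern if $d(H)\ne0$. Suppose that*

*(a) every pattern is a cycle, or*

*(b) some pattern with the largest number of vertices has minimum degree at least three.*

*Then $\mathsf{FOMC}(\Psi^*\wedge\Theta,n)$ is $\#\mathsf P_1$-complete for some $\mathbf C^2_{\rm mod}$ sentence $\Psi^*$.*

*Proof.* We apply Lemma 6 with $s=1$ and $\chi(a)=e^{2\pi ia/k}$. Let $h$ be the largest number of vertices of a pattern, and let $N>h$ be a multiple of $k$. In both cases, $\Psi$ describes a model of $B_N$ with colour classes of size $m$, a graph $G$ built on this board, and a supergraph $\mu_1$ of $G$. Paths are built from new sets and bijections. Named isolated elements make the domain size divisible by $k$.

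For the flat boards that contribute below, each component of $G$ is the quotient of a fixed $\mathbb Z^2$-periodic graph by a sublattice of $N\mathbb Z^2$. An edge changes each coordinate by at most one, so no connected subgraph on at most $h$ vertices wraps around. Pattern counts are therefore proportional to $m$, and

$$\chi(D(G))=\eta^m\tag{6}$$

for a fixed root of unity $\eta$. We show that $Z$ is an easily computed nonzero multiple of $\operatorname{flat}_N(N^2m)$. Lemma 2 then finishes the proof.

**Case (a).** Put $\omega=\chi(d(C_h))\neq 1$. The graph $G$ has the *grid edges* $\{v,\alpha v\}$ and $\{v,\beta v\}$. It also has a pendant path of length $h-3$ from each board element $v$ to a vertex $v^*$, where $v^*=v$ if $h=3$. Each board element $v$ takes one of the following options.

- It chooses a board element $u$ of colour $\kappa(v)+(1,1)$ and adds the edge $v^*u$. The weight is 1.
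- It chooses such an element and adds nothing. The weight is $-1$.
- It takes one of four further options that add nothing, with weights $1,1,-\omega,-\omega$.

The product $W$ of these weights is definable.

Consider a cycle of length at most $h$ that uses an added edge. It consists of $g$ grid edges and $t\ge1$ *chords*, where a chord is a pendant path followed by its added edge. A chord has length $h-2$ and displacement $(1,1)$.

Since $h<N$, the total displacement around the cycle is zero in $\mathbb Z^2$, so $g$ is even. If $g=0$, then all chords point the same way around the cycle, because at most one chord leaves each element. The displacement would then be nonzero. Hence $g\ge2$, and the inequality $g+t(h-2)\le h$ forces $g=2$ and $t=1$.

It follows that each added edge $v^*u$ independently multiplies $\chi(D(\mu_1))$ by

$$\omega^{\mathbf 1\{u=\alpha\beta v\}+\mathbf 1\{u=\beta\alpha v\}}.$$

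The sum over the options of $v$ is therefore

$$\begin{cases}(m-2+2\omega)-m+2-2\omega=0&\text{if }\alpha\beta v\ne\beta\alpha v,\\(m-1+\omega^2)-m+2-2\omega=(\omega-1)^2&\text{if }\alpha\beta v=\beta\alpha v.\end{cases}$$

Only flat boards survive. By (6), each of them contributes $\eta^m(\omega-1)^{2N^2m}$ for every choice of the pendant paths.

**Case (b).** Let $H$ be a pattern with $h$ vertices and minimum degree at least three, and put $\omega=\chi(d(H))\neq 1$. Thomassen and Toft [18] proved that every connected graph of minimum degree at least three has an induced cycle whose vertices can be deleted without disconnecting the graph. Let $C=c_0\cdots c_{\ell-1}$ be such a cycle in $H$.

Let $R_0$ be $H-V(C)$, with each vertex marked by the indices of its neighbours on $C$. It has $p=h-\ell$ vertices. Every index occurs as a mark, since $C$ is induced and all degrees are at least three. Take $R$ from Lemma 8.

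*The graph.* Let $\gamma$ be an arbitrary further permutation of the board that shifts colours by $(1,1)$. In $G$, each board element $v$ is joined to $\alpha v$, $\beta v$ and $\gamma v$ by paths of lengths $\lceil(\ell-1)/2\rceil$, $\lfloor(\ell-1)/2\rfloor$ and 1, respectively. Then $G$ is an $m$-fold cover of a fixed subdivided triangulation $Q$ of the $N\times N$ torus. The $2N^2$ faces of $Q$ have length $\ell$.

A cycle of $Q$ of length below $N$ has zero displacement. It therefore uses all three directions, or uses two directions at least twice each. In both cases its length is at least $\ell$. So $Q$ and $G$ have girth at least $\ell$, and the faces of $Q$ are induced cycles.

Number the vertices of each face $f$ cyclically by $0,\dots,\ell-1$. For $i\ge1$, let $V_{f,i}$ be the fibre over vertex $i$. Let $V_{f,0}$ be an arbitrary subset of the fibre over vertex 0, with weight $-1$ for each omitted element. The graph $\mu_1$ consists of $G$ and one copy $R^f$ of $R$ for each face, placed on named elements. A vertex of $R^f$ with mark $i$ is joined to all of $V_{f,i}$.

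*Its defect.* A pattern $J\subseteq\mu_1$ leaves a *trace* on each $R^f$. The trace is $J\cap R^f$, with each vertex marked by those $i$ for which it has an edge of $J$ into $V_{f,i}$. For given traces, the sum of $d(J)$ over all $J$ with these traces depends only on the isomorphism types $R'_f$ of the traces. In $D(\mu_1)$, this sum occurs $\prod_f\operatorname{sub}(R'_f,R)$ times.

The patterns whose traces are all empty contribute $D(G)$. By Lemma 8, the other terms vanish modulo $k$ unless every nonempty trace is isomorphic to $R_0$ or has more than $p$ vertices. In the surviving terms, $J\cap G$ has at most $\ell$ vertices. It is therefore a forest or an $\ell$-cycle.

If it is an $\ell$-cycle, then exactly one trace is nonempty. That trace is a copy of $R_0$ in some $R^f$. Since every mark occurs, the cycle has exactly one vertex in each $V_{f,i}$. Since $f$ is induced, the cycle is a lift of $f$, and $J\cong H$. Let $t_f$ be the number of $\ell$-cycles that lift $f$ and meet $V_{f,0}$. We have shown that

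$$D(\mu_1)\equiv D(G)+d(H)\sum_ft_f+P\pmod k.$$

Here $P$ is a fixed integer combination of counts of coloured forests with at most $\ell$ vertices in $G$. The colour of a vertex records which sets $V_{f,i}$ contain it.

The value of $P$ modulo $k$ is definable on the models of $\Psi$. Indeed, by the girth bound, every immersion into $G$ of a tree with at most $\ell$ vertices is an embedding. Lemma 4 thus defines the count of such a tree modulo any fixed number. Identity (5) extends this to forests by induction, because each glued graph has fewer than $\ell$ vertices and so is a forest or does not occur in $G$.

Include the factor $\overline{\chi(P)}$ in $W$, and sum over the sets $V_{f,0}$. Each element over vertex 0 of a face $f$ contributes $\omega-1$ if it lies on an $\ell$-cycle lifting $f$, and 0 otherwise. The product is nonzero exactly when $\alpha\beta=\beta\alpha=\gamma$. By (6), each flat board then contributes $\eta^m(\omega-1)^{2N^2m}$ for every choice of the subdividing vertices and named elements. ∎

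**Corollary 2.** *For every $k\ge2$ and every residue $r$, the conclusion of Theorem 2 holds for the axiom $\operatorname{sub}(H,G)\equiv r\pmod k$ when $H$ is a cycle or a connected graph of minimum degree at least three. For $k\ne3$, it also holds for the counts of three-edge paths and of induced two-edge paths.*

*Proof.* Each of these axioms is satisfied by $r$ disjoint copies of the graph being counted. The defects are listed in Example 1. ∎

## 6 Conclusion

We have determined which modular sentences over unary and binary predicates can be added freely to $\mathbf C^2_{\rm mod}$. Unless every $\#\mathsf P_1$ function is computable in polynomial time, they are exactly the $\mathbf C^2$-invariant ones. All of these can be rewritten with two variables and passed to the algorithm of Sun et al. The hardness results concern a modular axiom together with a suitable two-variable sentence. We make no claim about counting the models of the axiom alone.

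Two questions remain open. We do not know whether one copy of the axiom always suffices for hardness, and we have proved this only under the hypotheses of Theorem 2. We also do not know whether $\mathbf C^2$-invariance is decidable for arbitrary modular sentences with nested quantifiers of coprime moduli.

## References

1. V. Arvind, F. Fuhlbrück, J. Köbler, O. Verbitsky. On Weisfeiler–Leman invariance: subgraph counts and related graph properties. arXiv:1811.04801.
2. P. Beame, G. Van den Broeck, E. Gribkoff, D. Suciu. Symmetric weighted first-order model counting. PODS, 2015.
3. B. Courcelle. The monadic second-order logic of graphs I. *Information and Computation* 85, 1990.
4. R. Curticapean, H. Dell, D. Marx. Homomorphisms are a good basis for counting small subgraphs. STOC, 2017.
5. Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory* 64, 2010.
6. J. Fiala, D. Paulusma, J. A. Telle. Locally constrained graph homomorphisms and equitable partitions. *European Journal of Combinatorics* 29, 2008.
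7. S. P. Hauke, P. A. Wałęga. Aggregate-combine-readout GNNs are more expressive than logic C². Preprint, 2025.
8. N. Immerman, E. Lander. Describing graphs: a first-order approach to graph canonization. In *Complexity Theory Retrospective*, 1990.
9. P. Kolaitis, S. Kopparty. Random graphs and the parity quantifier. *Journal of the ACM* 60, 2013.
10. Q. Kuang, V. Kůla, O. Kuželka, Y. Wang, Y. Wang. Weighted first order model counting for two-variable logic with axioms on two relations. arXiv:2508.11515.
11. A. Kuusisto, C. Lutz. Weighted model counting beyond two-variable logic. LICS, 2018.
12. O. Kuželka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *Journal of Artificial Intelligence Research* 70, 2021.
13. O. Kuželka. Unary functions, automorphisms, and unlabeled first-order model counting. arXiv:2608.30580.
14. M. Lichter, B. Pago, T. Seppelt. Limitations of game comonads via homomorphism indistinguishability. arXiv:2308.05693.
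15. J. Nešetřil. Homomorphisms of derivative graphs. *Discrete Mathematics* 1, 1971.
16. J. Nurmonen. Counting modulo quantifiers on finite structures. *Information and Computation* 160, 2000.
17. S. Sun, A. Klipfel, O. Kuželka, Y. Wang, Y. Chang. A fast model counting algorithm for two-variable logic with counting and modulo counting quantifiers. arXiv:2605.03391.
18. C. Thomassen, B. Toft. Non-separating induced cycles in graphs. *Journal of Combinatorial Theory, Series B* 31, 1981.
19. J. Tóth, Q. Kuang, K. Zou, V. Kůla, Y. Wang, Y. Wang, O. Kuželka. Weighted first-order model counting over ordered domains. arXiv:2608.10877.
20. L. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing* 8, 1979.
21. G. Van den Broeck, W. Meert, A. Darwiche. Skolemization for weighted first-order model counting. KR, 2014.

## Appendix A. Proof of Lemma 1

The arguments follow the composition and locality methods of [3, 16].

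(a) The depth-0 type of a tuple $\bar a$ is its atomic type. Its depth-$(j+1)$ type consists of the atomic type and, for each depth-$j$ type, the number modulo $K$ of elements $b$ such that $\bar ab$ has that type. By induction, there are finitely many types of each depth and tuple length. Each is defined by a modular formula of that depth, and each decides all formulas of at most that depth with moduli dividing $K$. The classes are the depth-$q$ types of the empty tuple.

(b) We show by induction that every formula has a radius $\rho$ such that its truth at $\bar a$ depends only on the $\rho$-ball around $\bar a$ and the $\rho$-census modulo $K$. Atoms and Boolean connectives are immediate.

Suppose that $\rho$ works for $\psi(\bar x,y)$, and count the witnesses $b$. Those within distance $2\rho+1$ of $\bar a$ are determined by the $(3\rho+1)$-ball around $\bar a$ and the census. For any other $b$, the $\rho$-ball around $\bar ab$ is the disjoint union of the balls around $\bar a$ and $b$. Modulo $K$, the number of these $b$ with a given ball is the census entry minus the number of nearby vertices with that ball. So the radius $3\rho+1$ works for $\exists^{=r,k}y\,\psi$.

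(c) A one-point extension of a tuple in $G\sqcup G'$ lies in one of the two summands. By induction on depth, the type of a tuple is therefore determined by the types of its two parts. Thus the classes form a commutative monoid. By (b), $K$ disjoint copies of any structure lie in the class of the empty structure.

(d) Delete the root and mark each child by the label of its edge to the root. Given the label of the root, a sentence about the tree translates into a sentence of the same depth about this marked forest: split each count into the contribution of the root and that of the other vertices. By (c), the class of the forest depends only on the numbers modulo $K$ of its components of each class. ∎

## Appendix B. Proof of Lemma 2

Let $\xi$ be a $\#\mathsf P_1$-complete function [2, 20]. By the usual clocking and padding, there is a one-tape nondeterministic machine with the following behaviour. Started on a blank tape, it guesses $j$, writes $1^j$, and simulates a machine for $\xi$. Every computation with guess $j$ has exactly $a(j)$ configurations, and $\xi(j)$ of these computations accept. The function $a$ is strictly increasing, polynomially bounded and computable in polynomial time, and its values are multiples of $N$.

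The standard tableau encoding (see [10, Section 3.1]) gives a finite set of tiles, with horizontal and vertical adjacency rules and a set of allowed tiles for each of the four sides. Its tilings of an $a\times a$ square correspond bijectively to the accepting computations with $a$ configurations. Add a deterministic layer that sends a diagonal signal from the lower left corner to the upper right corner. This excludes all rectangles that are not squares.

Now label the elements of an $N$-board with tiles. Add a predicate $\mathit{Bottom}$ that is closed under $\alpha$ and a predicate $\mathit{Left}$ that is closed under $\beta$. The tiles of $v$ and $\alpha v$ must obey the horizontal rule unless $\alpha v$ is in $\mathit{Left}$. In that case, they must be allowed on the right and left sides, respectively. The vertical conditions are analogous, with $\beta$ and $\mathit{Bottom}$.

An *origin* is an element in both $\mathit{Bottom}$ and $\mathit{Left}$, and every origin must have colour $(0,0)$. For $i=0,1$, let $B_{N,i}$ be the $\mathbf C^2$ sentence that imposes these conditions and requires exactly $i$ origins. Let $E_i(z)$ be the exponential generating function of its flat models.

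In a connected flat board, $\alpha$ and $\beta$ generate a transitive abelian group, which therefore acts regularly. Every $\alpha$-orbit meets every $\beta$-orbit in $|\langle\alpha\rangle\cap\langle\beta\rangle|$ points. If there is exactly one origin, then $\mathit{Bottom}$ and $\mathit{Left}$ are single orbits and this intersection is trivial. The model is then a tiled rectangle with unique coordinates and a forced colouring. In particular, it has no nontrivial automorphism.

A flat model of $B_{N,1}$ splits uniquely into the component of its origin and a flat model of $B_{N,0}$. Hence

$$E_1(z)=E_0(z)\sum_j\xi(j)\,z^{a(j)^2},\qquad E_0(0)=1 .$$

Division of truncated power series recovers $\xi(j)$ in polynomial time. Finally, Remark 1 combines $B_{N,0}$ and $B_{N,1}$ into the single sentence $B_N$. ∎
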